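\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Phase Retrieval in a Union of Subspaces:\\ A First-Moment Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal from the magnitudes of $m$ Gaussian measurements, when the signal lies in one of $R$ known subspaces of dimension $d$. A theorem of Asif and Hegde asserts that alternating minimization, started near the signal, converges linearly once $m>C(d+\log R)$. The difficulty is to bound the error caused by wrongly estimated signs, for all iterates at once. We obtain this bound from a single application of Markov's inequality, to a weighted sum over the possible sets of wrong signs. The bound needs no net, truncation, chaining or estimate on submatrices. Together with the standard lower bound on the least singular value of a Gaussian matrix, it proves the theorem for any prescribed contraction rate, with explicit constants and exponentially small failure probability.
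\end{abstract}

\noindent\textbf{Index Terms:} alternating minimization, union of subspaces, first-moment method.

\section{Introduction}

In real phase retrieval, a signal $x^*\in\mathbb{R}^n$ must be reconstructed from linear measurements whose signs have been lost:
\[
y_i=|\langle a_i,x^*\rangle|,\qquad i=1,\dots,m.
\]
Here the $a_i$ are the rows of a matrix $A$ with independent $\mathcal N(0,1)$ entries. Since $x^*$ and $-x^*$ give the same data, error is measured by $\dist(x,x^*)=\min\{\|x-x^*\|,\|x+x^*\|\}$, where $\|\cdot\|$ is the Euclidean norm.

We work in the model of Asif and Hegde~\cite{AH}. The signal belongs to a known set
\[
\M=\U_1\cup\dots\cup\U_R,
\]
where each $\U_r\subset\mathbb{R}^n$ is a subspace of dimension $d\ge1$. Their main theorem states that $O(d+\log R)$ measurements suffice for local linear convergence of alternating minimization. Their proof sketch reduces the theorem to a lemma on the error due to wrong signs, which they state without proof.

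We give a short, complete proof of the theorem (Theorem~\ref{thm:main}) and of that lemma (Lemma~\ref{lem:noise}). The whole argument is in Section~\ref{sec:descent}. Two complements concern the scope of the statement. Section~\ref{sec:uniform} shows that one draw of $A$ serves all signals in $\M$. Section~\ref{sec:radius} shows that the radius of initialization cannot be an arbitrary number below $\|x^*\|$.

\section{Background}

Alternating between phases and signal goes back to Gerchberg and Saxton~\cite{GS} and Fienup~\cite{F}. Netrapalli, Jain and Sanghavi~\cite{NJS} proved convergence for Gaussian measurements when each step uses fresh samples. Without resampling, the iterates depend on $A$, so the phase error is bounded uniformly over a neighborhood of the signal.

Several bounds of this kind are known. Zhang, Zhou, Liang and Chi~\cite{ZZLC} replace the indicator of a wrong sign by a Lipschitz function, apply Bernstein's inequality, and pass to a net. Soltanolkotabi~\cite{S} handles general constraints by chaining, and Jagatap and Hegde~\cite{JH} use his estimate for sparse signals. The route proposed in~\cite{AH} is to adapt the arguments of~\cite{ZZLC,JH}. For recent guarantees in the sparse model that cover all signals, see~\cite{CM}.

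The simplest earlier argument that we know, and the closest to ours, is Waldspurger's~\cite[Lemma~3.3 and Appendix~B.2]{W}. It is written for unstructured complex signals, but adapts to $\M$ by a union bound. She splits the sets $S$ of measurements at a cardinality $\beta m$. One lemma, a lower-tail estimate with a union bound over large sets, shows that each large set carries a fixed share of the energy of $Ax^*$. A second lemma, an operator-norm estimate with another union bound, controls the submatrices of $A$ indexed by small sets. The first lemma forces the set of wrong phases to be small, and the second then bounds the error. Two-sided singular value bounds for $A$ complete the proof.

We take from her argument the idea of treating all sets $S$ at once. However, we test each $S$ against only one vector, the restriction of $Ax^*$ to $S$. The operator norm is then replaced by a variable with an exact chi distribution. The cardinality threshold, both lemmas and their counting estimates are replaced by one expectation, which factors over the measurements. The ingredients of that calculation are standard: the Laplace transform of a squared Gaussian, and the independence of $Ax^*$ from the action of $A$ on $(x^*)^\perp$, used for example in~\cite{NJS}.

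\section{Algorithm}

The method of~\cite{AH} has two stages.
\begin{itemize}
\item \emph{Initialization}: This stage is meant to supply $x^0\in\M$ with $\dist(x^0,x^*)\le\delta\|x^*\|$, where $\delta$ is a small constant~\cite[Section~3]{AH}. The theorem takes this condition as its hypothesis, both there and here. We allow $x^0$ to depend on $A$ in any way.
\item \emph{Refinement}: For $t=0,1,2,\dots$, compute
\begin{equation}\label{eq:alg}
p^{t+1}=\sign(Ax^t),\qquad x^{t+1}\in\argmin_{x\in\M}\|Ax-p^{t+1}\circ y\|,
\end{equation}
where $\circ$ is the entrywise product.
\end{itemize}
Any minimizer may be chosen, and each occurrence of $\sign(0)$ may be given any value in $[-1,1]$. With these conventions, the negative of a run of~\eqref{eq:alg} is again a run.

\section{Analysis}

We use two facts about Gaussians. First, for $\gamma\sim\mathcal N(0,1)$,
\begin{equation}\label{eq:mgf}
\E\, e^{\lambda\gamma^2}=(1-2\lambda)^{-1/2}\qquad(\lambda<1/2).
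\end{equation}
Second, if $G$ is an $m\times k$ matrix of independent $\mathcal N(0,1)$ entries with $k\le m$, then~\cite[Theorem~II.13]{DS}
\begin{equation}\label{eq:ds}
\Pr\big[\sigma_{\min}(G)<\sqrt m-\sqrt k-s\big]\le e^{-s^2/2}\qquad(s>0).
\end{equation}
The second fact supplies the lower half of the restricted isometry property used in~\cite{AH}. It plays no part in the treatment of signs.

\subsection{Analysis of Descent}\label{sec:descent}

Following~\cite{AH}, define the \emph{phase noise} at $x$ by
\[
e(x)=\sign(Ax)\circ y-Ax^*.
\]
A step of~\eqref{eq:alg} is a least-squares fit to the linear measurements $Ax^*$ corrupted by $e(x^t)$. It therefore contracts if $\|e(x^t)\|$ is small compared with $\sqrt m\,\|x^t-x^*\|$.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$, and put $\delta=(\rho/25)^2$ and $C=2/\delta$. Let $x^*\in\M$ and
\[
m>C(d+\log R).
\]
With probability at least $1-2e^{-\delta m/2}$, every run of~\eqref{eq:alg} from every $x^0\in\M$ with $\dist(x^0,x^*)\le\delta\|x^*\|$ satisfies
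\begin{equation}\label{eq:contract}
\dist(x^{t+1},x^*)\le\rho\,\dist(x^t,x^*)\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
We use the reduction of~\cite{AH}. Each space $\U_r+\mathbb{R}x^*$ has dimension at most $d+1\le m/100$. By~\eqref{eq:ds} with $s=\sqrt m/10$, we have $\|Av\|\ge\frac45\sqrt m\,\|v\|$ on all $R$ of these spaces, except with probability at most $Re^{-m/200}\le Re^{-\delta m}$. The point $x^{t+1}$ fits $p^{t+1}\circ y$ at least as well as $x^*$ does, so
\begin{equation}\label{eq:reduce}
\tfrac45\sqrt m\,\|x^{t+1}-x^*\|\le\|Ax^{t+1}-p^{t+1}\circ y\|+\|p^{t+1}\circ y-Ax^*\|\le2\|e(x^t)\|.
\end{equation}
If $x^*=0$, then $e(x^t)=0$ and we are done. Otherwise, assume also the conclusion of Lemma~\ref{lem:noise} below. The total failure probability is at most $2R\,2^{d/2}e^{-\delta m}\le2e^{-\delta m/2}$.

Suppose that $\dist(x^t,x^*)\le\delta\|x^*\|$. After negating the run if necessary, this distance equals $\|x^t-x^*\|$. Then~\eqref{eq:reduce} and the lemma give
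\[
\|x^{t+1}-x^*\|\le25\sqrt\delta\,\|x^t-x^*\|=\rho\,\dist(x^t,x^*).
\]
In particular $\dist(x^{t+1},x^*)\le\delta\|x^*\|$, and~\eqref{eq:contract} follows by induction.
\end{proof}

We turn to the phase noise. There are $2^m$ candidates for the set of wrong signs, too many for a plain union bound. But wrong signs occur mainly where the measurements are small. We therefore weight each candidate so that every index in it costs a factor $O(\delta)$ on average, which turns $2^m$ into $(1+O(\delta))^m$.

\begin{lemma}\label{lem:noise}
Let $x^*\ne0$ and $0<\delta\le1/100$. With probability at least $1-R\,2^{d/2}e^{-\delta m}$, every $x\in\M$ with $\|x-x^*\|\le\delta\|x^*\|$ satisfies
\[
\|e(x)\|\le10\sqrt{\delta m}\;\|x-x^*\|.
\]
\end{lemma}

\begin{proof}
Scale so that $\|x^*\|=1$, and put $g=Ax^*$ and $\tau=\delta/(1-\delta)$. The entries of $g$ are independent $\mathcal N(0,1)$ variables, almost surely nonzero. Let $W_r$ be the orthogonal projection of $\U_r$ onto $(x^*)^\perp$, and let $P_r$ be the orthogonal projector onto $W_r$. For nonempty $S\subset\{1,\dots,m\}$, let $g_S$ be $g$ with the entries outside $S$ set to zero. Define
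\[
\xi_{r,S}=\frac{\|P_rA^\top g_S\|}{\|g_S\|},\qquad
Z=\sum_{r=1}^R\sum_{S\ne\emptyset}\exp\Big(\frac{\xi_{r,S}^2}{4}-\frac{\|g_S\|^2}{8\tau^2}\Big).
\]

\emph{The sum is small.} Since $P_rx^*=0$, the matrix $AP_r$ is independent of $g$. So, given $g$, the vector $P_rA^\top g_S/\|g_S\|$ is a standard Gaussian vector in $W_r$, a space of dimension at most $d$. By~\eqref{eq:mgf}, we have $\E[e^{\xi_{r,S}^2/4}\mid g]\le2^{d/2}$ and $\E\,e^{-g_i^2/(8\tau^2)}\le2\tau$. Hence
\[
\E Z\le R\,2^{d/2}\sum_S(2\tau)^{|S|}\le R\,2^{d/2}(1+2\tau)^m\le R\,2^{d/2}e^{2\tau m}.
\]
By Markov's inequality and $\tau\ge\delta$, the event $Z\le e^{3\tau m}$ has the stated probability. Assume that it occurs.

\emph{One term controls the noise.} Let $x\in\U_r$ with $\|x-x^*\|\le\delta$. Write $x=\alpha x^*+w$ with $w\in W_r$, so that $\alpha\ge1-\delta$ and $\|w\|\le\|x-x^*\|$. Let
\[
S=\{i: g_i\,(Ax)_i\le0\}.
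\]
The vector $e(x)$ vanishes outside $S$, and its $i$th entry is at most $2|g_i|$ in absolute value. Thus $\|e(x)\|\le2\|g_S\|$, and we may assume $S\neq\emptyset$. Write $\xi=\xi_{r,S}$. By the definition of $S$ and Cauchy--Schwarz,
\[
0\ge\langle g_S,Ax\rangle=\alpha\|g_S\|^2+\langle P_rA^\top g_S,w\rangle\ge\|g_S\|\big(\alpha\|g_S\|-\xi\|w\|\big).
\]
Therefore
\begin{equation}\label{eq:key}
\|g_S\|\le\frac{\xi\,\|x-x^*\|}{1-\delta}\le\tau\xi.
\end{equation}
It follows that the term of $Z$ indexed by $(r,S)$ is at least $e^{\xi^2/8}$, and so $\xi^2\le24\tau m$. Substituting this into the first inequality of~\eqref{eq:key} gives
\[
\|e(x)\|\le2\|g_S\|\le\sqrt{\frac{96\,\delta m}{(1-\delta)^3}}\;\|x-x^*\|\le10\sqrt{\delta m}\;\|x-x^*\|.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. After division by $\sqrt m$, a normalization left implicit in~\cite{AH}, Lemma~\ref{lem:noise} is Lemma~1 of that paper with $\rho_1=10\sqrt\delta$.

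\subsection{Uniformity in the Signal}\label{sec:uniform}

In Theorem~\ref{thm:main} the signal is fixed before $A$ is drawn. A similar sum covers all signals at once, at the cost of a net and a smaller radius.

\begin{proposition}
For each $0<\rho<1$ there are $\delta,C,c>0$, depending only on $\rho$, with the following property. If $m>C(d+\log R)$, then with probability at least $1-2e^{-cm}$, inequality~\eqref{eq:contract} holds for all $x^*,x^0\in\M$ with $\dist(x^0,x^*)\le\delta\|x^*\|$.
\end{proposition}

\begin{proof}
Put $\delta=(\rho/90)^4$, and let $V$ range over the spaces $\U_r+\U_{r'}$. The unit sphere of $V$ has a $\delta$-net $N_V$ with at most $(3/\delta)^{2d}$ points~\cite[Lemma~5.2]{V}. Let $A_S$ be $A$ with the rows outside $S$ set to zero, and define
\[
Z'=\sum_V\sum_{u,v\in N_V}\sum_S\exp\Big(\frac{\|A_Sv\|^2}{8}-\frac{\|A_Su\|^2}{256\,\delta^2}\Big).
\]
The expectation of each term factors over the rows in $S$. By Cauchy--Schwarz and~\eqref{eq:mgf}, each row contributes at most $(\sqrt2\cdot8\delta)^{1/2}\le4\sqrt\delta$. Summing over $S$ as before, we get $Z'\le e^{5\sqrt\delta\,m}$ except with probability at most $R^2(3/\delta)^{4d}e^{-\sqrt\delta\,m}$. For $m\ge200d$, \eqref{eq:ds} gives $\|Av\|\ge\frac45\sqrt m\,\|v\|$ on every $V$ except with probability at most $R^2e^{-m/200}$. For suitable $C$ and $c$, both probabilities are at most $e^{-cm}$. Assume that both events occur, so that in particular~\eqref{eq:reduce} holds for every signal.

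Let $x,x^*\in V$ with $\|x^*\|=1$ and $\|x-x^*\|\le\delta$. Define $S$ as in Lemma~\ref{lem:noise}, and let $L$ be the operator norm of $A_S$ on $V$. For $i\in S$ we have $|\langle a_i,x^*\rangle|\le|\langle a_i,x-x^*\rangle|$, so $\|A_Sx^*\|\le L\|x-x^*\|$. Choose $u\in N_V$ within $\delta$ of $x^*$, and $v\in N_V$ within $\delta$ of a unit vector attaining $L$. Then $\|A_Su\|\le2\delta L$ and $\|A_Sv\|\ge L/2$. The corresponding term of $Z'$ is at least $e^{L^2/64}$, so $L\le18\,\delta^{1/4}\sqrt m$. Hence
\[
\|e(x)\|\le2\|A_Sx^*\|\le\tfrac25\rho\sqrt m\,\|x-x^*\|.
\]
Now scale, and conclude from~\eqref{eq:reduce} as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Radius of Initialization}\label{sec:radius}

No numerical radius is given in~\cite{AH}. The text calls $\delta$ small, while the theorem displays only the condition $0<\delta_0<1$. That condition cannot mean that every $\delta<1$ is allowed, since the conclusion fails for $\delta=3/4$.

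To see this, take $n=R=2$ and $d=1$. Let $\M$ be the union of the lines through $x^*=(1,0)$ and $u=(\cos\theta,\sin\theta)$, where $\theta=\arcsin(3/4)$. Start at $x^0=(\cos\theta)u$, so that $\dist(x^0,x^*)=3/4$. The first step fits $z=\sign(Au)\circ y$. On the line through a unit vector $v$, the least squared residual is $\|z\|^2-\langle z,Av\rangle^2/\|Av\|^2$, and $\|Av\|^2/m\to1$ as $m\to\infty$. With $\psi=\pi/2-\theta$, the law of large numbers and integration in polar coordinates give
\[
\frac{\langle z,Au\rangle}{m}\to\frac2\pi(\sin\theta+\psi\cos\theta),\qquad
\frac{\langle z,Ax^*\rangle}{m}\to\frac2\pi(\psi+\sin\theta\cos\theta).
\]
Both limits are positive. The first exceeds the second by $\frac2\pi(1-\cos\theta)(\sin\theta-\psi)$, which is positive because $\psi=\arccos(3/4)<0.73$. So with probability tending to one, the unique minimizer $x^1$ is a positive multiple of $u$. The signs then repeat, and $x^t=x^1\ne\pm x^*$ for all $t\ge1$.

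Theorem~\ref{thm:main} covers every $\delta<1/625$. We have not tried to find the largest admissible radius.

\end{document}
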